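# An Algebraic Characterization of Diagonal State-Space Models with Shared Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

Which languages can a Mamba-style recurrence recognize when its state is stored in a block format such as MXFP4? In scalar floating point, diagonal state-space models with nonnegative multipliers recognize only star-free languages. In a block format, several coordinates share a scale chosen from their largest entry, and that bound fails. This paper gives the exact answer for sequential evaluation, assuming that each update is computed exactly and rounded once, that the maps between layers are unrestricted, and that the format meets mild conditions satisfied by the microscaling (MX) formats. For every block size of at least two, a language is recognized if and only if it is regular, every single letter is aperiodic in its syntactic monoid, and every simple group dividing that monoid divides the transition monoid of one block. For the MX formats, the last condition holds for all automata with fewer than $2^{29}$ states. With an MXFP4 state, the architecture therefore fails on parity at every depth, yet recognizes an $\mathsf{NC}^1$-complete language. The paper also determines the worst-case depth at fixed precision and unrestricted block size, up to a constant factor.

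## 1 Introduction

Diagonal state-space models (SSMs) have well-documented limitations. With nonnegative multipliers and finite precision, they recognize the star-free languages but not parity (Sarrof et al., 2024). With complex multipliers and no per-step rounding effects, they track only solvable groups (Shakerinava et al., 2026). Evaluated at the level of whole words with logarithmic precision, they lie in $\mathsf{TC}^0$ (Merrill et al., 2024). Results of this kind have guided the design of newer recurrent layers (Grazzi et al., 2025).

Nowak et al. (2026a) argue that such statements depend on the arithmetic, and ask which arithmetic describes deployed models. They analyze a diagonal SSM one coordinate at a time. For nonnegative multipliers, they obtain aperiodic monoids in floating point, and monoids whose subgroups are 2-groups in wraparound integers. Four- and eight-bit numbers, however, are commonly stored in blocks with a shared, data-dependent scale (Rouhani et al., 2023), and shared exponents have been used for recurrent states in hardware (Xu and Sankar, 2026). Rounding then couples the coordinates, so the reduction to one coordinate is unavailable.

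This paper characterizes nonnegative diagonal SSMs in this arithmetic. It assumes one rounding per step, unrestricted wiring, and a format that is *proper* and *dynamic* (Section 3). Call a regular language *letter-aperiodic* if it ignores the exact length of sufficiently long runs of one letter. The main results are the last three rows below.

| State format | Multipliers | Recognized languages |
|---|---|---|
| Scalar floating point | nonnegative | only star-free (earlier work) |
| Shared scale, fixed block size $B\ge2$ | nonnegative | exactly the letter-aperiodic languages whose simple groups divide the block monoid |
| Shared scale, unrestricted block size | nonnegative, or in $[0,1]$ | exactly the letter-aperiodic languages |
| Shared scale, unrestricted block size | signed | exactly the regular languages |

Two consequences stand out. Failure on parity no longer indicates weak state tracking: one separator after each symbol makes the $S_5$ word problem recognizable in MXFP4. Moreover, expressivity is no longer a property of the syntactic monoid, so no pseudovariety describes it.

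The paper also quantifies the resources. At fixed precision and unrestricted block size, $n$-state automata that ignore run lengths beyond $K$ need $\Theta(K+\log^*n)$ layers in the worst case (Theorem 4.7). In block floating point, if precision may grow and multipliers may exceed one, the whole class is reached with blocks of size two, and also with two layers (Appendix D).

The closest earlier results are examples in which the arithmetic adds power. Petty et al. (2026) use rounding to recognize $(aa)^*$ with a non-diagonal recurrence that has nonnegative eigenvalues. Nowak et al. (2026a) use clamping to simulate automata with dense recurrences. In both, the transition matrix mixes the coordinates, whereas here only the scale does. The upper bound below follows the constant-input argument of Sarrof et al. (2024), with a maximum principle in place of coordinatewise monotonicity. The lower bound uses the classical idea of buffering input with a counter so that a component can execute several steps per batch (Ésik and Dömösi, 1986; Dömösi and Nehaniv, 2005). No counter of positions exists in the present model, so the construction derives a clock from the input.

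## 2 Algebraic Preliminaries

### 2.1 Languages and Monoids

Maps act on the right. For a language $L\subseteq\Sigma^*$, write $\sim_L$ for its syntactic congruence and $M(L)$ for its syntactic monoid. A monoid **divides** another if it is a quotient of a subsemigroup of it. The **number of states** of $L$ is that of its minimal deterministic automaton (DFA). A **run** is a maximal interval of equal letters. The bracket $[P]$ is 1 if $P$ holds and 0 otherwise.

**Definition 2.1.** A regular language $L$ is **letter-aperiodic** if there is $K\ge1$ with $\sigma^K\sim_L\sigma^{K+1}$ for every letter $\sigma$. The least such $K$ is its **index**.

Requiring the same of every word gives the star-free languages.

**Example 2.2.** Let $C_\ell\subseteq\{a,b\}^*$ consist of the words in which the number of factors $ab$ is divisible by $\ell$. It has index 1 and between $\ell$ and $2\ell$ states, and $\mathbb Z/\ell\mathbb Z$ divides its syntactic monoid. Parity is not letter-aperiodic.

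### 2.2 The Krohn–Rhodes Theorem

A **flip-flop** has two states and three transformations: the identity and the two constants. Simple groups are taken to be nontrivial.

**Theorem 2.3** (Krohn and Rhodes, 1965; see Eilenberg, 1976).

1. Every finite transformation monoid $(M,Z)$ divides a wreath product of flip-flops and simple groups that divide $M$.
2. A simple group dividing a direct or wreath product of finite transformation monoids divides one of the factors.
3. A group dividing a finite monoid is a quotient of one of its subgroups.

## 3 Scaled State-Space Models

### 3.1 Scaled Formats

**Definition 3.1.** A **scaled format** consists of:

- a finite set $E=-E$ of elements, containing 0 and having a least positive element $g$;
- a finite set $S$ of positive scales;
- a nondecreasing scale rule $\kappa:[0,\infty)\to S$.

Let $R_s$ round to the nearest point of $sE$, with a fixed tie rule symmetric under sign change. Thus $R_s$ is odd and nondecreasing. A block $v\in\mathbb R^B$ is stored as
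$$Q(v)_i=R_{\kappa(\|v\|)}(v_i),\qquad \|v\|=\max_i|v_i|.$$
Put $q(m)=R_{\kappa(m)}(m)$, so that $\|Q(v)\|=q(\|v\|)$.

**Definition 3.2.** The format is **proper** if $q$ is nondecreasing and $Q\circ Q=Q$. It is **dynamic** if there is $\tau>0$ such that $\kappa$ equals $s_0$ just below $\tau$ and $s_1$ just above it, where $s_0<s_1\le2s_0$ and $s_1g/2<\tau$.

The last inequality says that the entry which raises the scale is not itself rounded to zero. **All formats below are proper and dynamic.**

**Example 3.3** (MX formats). Suppose that $2^k\in E$ and $\max E<2^{k+1}$. Let $S$ consist of at least two consecutive powers of two, and let $\kappa(m)$ be $2^{\lfloor\log_2m\rfloor-k}$, clipped to $S$. This is the MX conversion rule of Rouhani et al. (2023), with saturation and a symmetric element set. The MX formats have $B=32$. For MXFP4, $E=\pm\{0,\frac12,1,\frac32,2,3,4,6\}$.

If $\kappa(m)=s$, then $q(m)<2^{k+1}s$. Also $q(m)\ge2^ks$ unless $s=\min S$. Hence $q$ is nondecreasing and $\kappa(q(m))=s$, so the format is proper. It is dynamic with $\tau=2^{k+1}s_0$ for any non-maximal scale $s_0$.

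### 3.2 Cores and Networks

**Definition 3.4.** An **update** of a block is a map
$$z\longmapsto Q(a\odot z+b),\qquad a,b\in\mathbb R^B,$$
on the finite set $Q(\mathbb R^B)$. It is **nonnegative** if all multipliers $a_i$ are. A **program** is a sequence of nonnegative updates. The **block monoid** $N_B$ consists of the maps computed by programs.

By properness, $a=1$, $b=0$ gives the identity. Setting unused coordinates to zero lets a block imitate a smaller one.

**Definition 3.5.** An **SSM** is a finite stack of layers, each consisting of finitely many blocks with chosen initial states. On each letter, the layers are updated from the bottom up. The parameters of each block are an arbitrary function of the letter and the updated states of the lower layers. Acceptance is an arbitrary predicate of the final global state. The SSM is **nonnegative** if all its updates are.

This is an algebraic RNN in the sense of Nowak et al. (2026a), with the free wiring of Nowak et al. (2026b). It recognizes a regular language $L$. In the nonnegative case, their factorization lemma shows that $M(L)$ divides a wreath product of direct powers of $N_B$.

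*Remark 3.6* (Scalar blocks). For $B=1$, every nonnegative update preserves the order of the reals. Hence $N_1$ is aperiodic, and only star-free languages are recognized.

### 3.3 Elementary Updates

Put $h=s_0g$ and $h'=s_1g$. At scale $s_0$, magnitudes below $h/2$ round to zero and larger ones do not. At scale $s_1$, the threshold is $h'/2$, which lies in $(h/2,h]$. Choose constants
$$0<\lambda<h/2<\mu<h'/2<\nu<A<\tau,\qquad \nu-\lambda\le h,$$
with $\kappa=s_0$ on $[A,\tau)$. The constant $\mu$ detects the scale, since
$$R_{s_0}(\mu)=h,\qquad R_{s_1}(\mu)=0.$$
Let $\varepsilon\in(0,1)$ be sufficiently small. Bits are stored as 0 and $h$.

In an **anchored update**, one coordinate, the anchor, is set to $A$. Every other coordinate receives one of the following values, with $\theta\in\{-h/2,h/2\}$.

| Before rounding | After rounding |
|---|---|
| $0$ or $\mu$ | $0$ or $h$ |
| $h/2+\varepsilon(z-\theta)$ | $h\,[z>\theta]$ |
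| $-h/2+\varepsilon(z-\theta)$ | $-h\,[z<\theta]$ |

The anchor is the largest entry, so the scale is $s_0$. Values stored at scale $s_0$ or $s_1$ never equal $\theta$.

A **signal** is a sequence whose value at time $t$ is a function of the current letter and the updated states of the layers constructed so far.

**Lemma 3.7** (Latch, delay, toggle). With blocks of size two and multipliers in $[0,1]$:

1. A block can keep, set or clear a bit in one update. We call such a block a **latch**.
2. If $u_t$ is a signal, one further layer makes $u_{t-1}$ a signal, with a dummy value for $u_0$.
3. Some program of length two exchanges two block states.

*Proof.* Part 1 uses anchored updates.

For part 2, use one anchored block for each value $w$, including the dummy. Set its coordinate to $h$ when $u_t=w$, and otherwise apply $z\mapsto-h[z<h/2]$. Initially the dummy's block holds $h$ and the others hold $-h$. After step $t$, block $w$ holds 0 exactly when $u_{t-1}=w\ne u_t$. If no block holds 0, then $u_{t-1}=u_t$.

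For part 3, take
$$U_1:(x,y)\mapsto Q\bigl(\tau+\varepsilon(x-h/2),\ \mu\bigr),\qquad U_2:(x,y)\mapsto Q\bigl(\mu,\ -\tau+\varepsilon(y-h/2)\bigr).$$
The update $U_1$ uses scale $s_1$ if $x=h$ and scale $s_0$ if $x=0$, so it writes $y=h-x$. The update $U_2$ uses scale $s_0$ if $y=h$ and scale $s_1$ if $y=0$, so it writes $x=y$. The output of $U_1U_2$ depends only on $x$, and the two outputs are exchanged. ∎

**Example 3.8.** In MXFP4, take $\tau=8$, $h=\frac12$, $A=6$, $(\lambda,\mu,\nu)=(\frac18,\frac38,\frac58)$ and $\varepsilon=\frac1{64}$. The toggle follows the cycle
$$(\tfrac12,-6)\xrightarrow{U_1}(8,0)\xrightarrow{U_2}(0,-8)\xrightarrow{U_1}(6,\tfrac12)\xrightarrow{U_2}(\tfrac12,-6).$$
With these constants, all values before rounding in Lemmas 3.7 and 3.9 are multiples of $2^{-8}$ of magnitude below 16. Single precision computes them exactly.

**Lemma 3.9** (Register). With multipliers in $[0,1]$:

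1. If $n<2^m$, a block of size $m+3$ has $n$ states on which every self-map is computed by a program of length $O(nm)$.
2. In a block of size $m+O(1)$, a program of length $O(m)$ cyclically permutes $2^m$ states.

*Proof.* See Appendix B. ∎

### 3.4 From Programs to Real Time

An element of $N_B$ may require a long program, whereas an SSM performs one update per letter. The next lemma closes this gap.

**Definition 3.10.** Consider a stack of layers whose inputs are pairs $(w,i)\in\Sigma^*\times\{1,\dots,T\}$. It **simulates $L$ with slowdown $T$** if, for all words $w_1,\dots,w_k$ with $k\ge0$, its state after
$$(w_1,1)\cdots(w_1,T)\ \cdots\ (w_k,1)\cdots(w_k,T)$$
determines the state of the minimal DFA of $L$ after $w_1\cdots w_k$.

**Lemma 3.11** (Real time). Let $L$ be letter-aperiodic of index $K$. Suppose that $r$ nonnegative layers of block size $B\ge2$ simulate $L$ with slowdown $T\ge2$. Then a nonnegative SSM of block size $B$ recognizes $L$. If larger blocks are allowed, depth $r+K+O(\log^*T)$ suffices. In both cases, the added layers have multipliers in $[0,1]$.

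*Proof.* See Appendix C. ∎

## 4 The Impact of a Shared Scale

### 4.1 Upper Bounds

Two alternating updates can oscillate, by Lemma 3.7. One repeated update cannot.

**Lemma 4.1** (Maximum principle). Every periodic point of a nonnegative update is fixed.

*Proof.* Let $(z^t)$ be a periodic orbit, with $v^t=a\odot z^{t-1}+b$ and $z^t=Q(v^t)$. Let $m$ be the largest of the numbers $\|v^t\|$, attained at time $t$ in coordinate $i$. Since $Q$ is odd, we may negate the orbit and $b$, and so assume $v^t_i=m$. Then
$$z^t_i=q(m)\ \ge\ q(\|v^{t-1}\|)=\|z^{t-1}\|\ \ge\ z^{t-1}_i.$$
As $a_i\ge0$, this gives $v^{t+1}_i\ge v^t_i=m$. Maximality forces equality. By induction, $\|v^t\|=m$ along the whole orbit.

The scale is therefore a constant $s$, and each coordinate iterates the nondecreasing map $z\mapsto R_s(a_jz+b_j)$. Its orbit is monotone and periodic, hence constant. ∎

**Lemma 4.2** (Width does not add states indefinitely). There is a function $\varphi$, at most triply exponential and depending only on the format, with the following property. A layer that uses $m$ parameter settings reaches at most $\varphi(m)$ states from any given state, whatever its width and block size.

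*Proof.* Let $V=\bigcup_{s\in S}sE$. The *behavior* of a scalar pair $(a,b)$ consists of the maps $z\mapsto\kappa(|az+b|)$ on $V$ and $(z,s)\mapsto R_s(az+b)$ on $V\times S$. Let $c\ge|V|$ bound the number of behaviors. The *type* of a coordinate consists of its starting value and its behavior under each setting. There are at most $d=c^{m+1}$ types.

Since $\kappa$ is nondecreasing, the scale of a block is the maximum of $\kappa(|a_iz_i+b_i|)$ over its coordinates. By induction on time, the value of a coordinate depends only on the input sequence, its type, and the set of types in its block. At most $|V|^{d2^d}$ states are reached. ∎

**Corollary 4.3.** A language recognized by a nonnegative SSM of depth $k$ is letter-aperiodic, with index at most $k\varphi(1)$.

*Proof.* Start in any global state and repeat one letter. By Lemmas 4.1 and 4.2, the first layer is stationary after $\varphi(1)$ steps. From then on, the second layer has constant parameters, and the argument repeats. ∎

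### 4.2 The Characterization

**Theorem 4.4.** Fix a proper dynamic format and a block size $B\ge2$. A language $L$ is recognized by a nonnegative SSM if and only if

1. $L$ is letter-aperiodic, and
2. every simple group dividing $M(L)$ divides $N_B$.

In particular, for each such format and block size, recognizability is decidable from a DFA.

*Proof.* Condition 1 is necessary by Corollary 4.3. Condition 2 is necessary by Theorem 2.3(2), because $M(L)$ divides a wreath product of direct powers of $N_B$.

Conversely, Theorem 2.3(1) gives a cascade of $r$ components whose joint state determines the state of the minimal DFA. Each component is a flip-flop or a simple group dividing $M(L)$. A word $w$ acts on component $j$ by an element determined by $w$ and by the states of the lower components before $w$ is read.

Represent each component by one layer. A flip-flop is a latch. A group $G$ is a quotient of a subgroup $H$ of $N_B$, by condition 2 and Theorem 2.3(3). The group $H$ acts faithfully on the image of its identity element. Use one block for each state in that image, initialized to that state, and run the same programs in all of them. Their joint state determines the accumulated element of $H$, hence of $G$.

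Only finitely many programs are needed, so pad them with identities to a common length $T_0\ge2$. To process $w$, run the appropriate programs in layers $r,r-1,\dots,1$, one layer at a time. While layer $j$ runs, the lower layers still hold their old states, so the correct program can be selected. This simulates $L$ with slowdown $rT_0$, and Lemma 3.11 applies.

Finally, both conditions can be checked in the finite monoid $M(L)$, since $N_B$ is a fixed finite monoid. ∎

**Theorem 4.5.** Fix a proper dynamic format.

1. Every letter-aperiodic language with fewer than $2^{B-3}$ states is recognized with block size $B$ and multipliers in $[0,1]$.
2. With unrestricted block size, nonnegative SSMs recognize exactly the letter-aperiodic languages.
3. With unrestricted block size, SSMs with multipliers in $[-1,1]$ recognize exactly the regular languages.

*Proof.* Identify the DFA states with the states in Lemma 3.9(1), and process $w$ by the program for its transition map. This is a one-layer simulation with slowdown $O(nB)$ for an $n$-state DFA. Lemma 3.11 gives part 1, and Corollary 4.3 then gives part 2.

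For part 3, an anchored coordinate with value $h/2-\varepsilon(z-h/2)$ before rounding flips at every step. Tag each letter with this bit. The tagged input has no two equal consecutive letters. The proof of Lemma 3.11 uses letter-aperiodicity only to shorten runs, so on tagged inputs it applies to every regular language. ∎

**Corollary 4.6.** In every MX format of Example 3.3:

1. No nonnegative SSM recognizes parity.
2. An SSM with multipliers in $[0,1]$ recognizes an $\mathsf{NC}^1$-complete language.
3. There are two languages with isomorphic syntactic monoids of which exactly one is recognized by a nonnegative SSM.

*Proof.* Part 1 is a case of Corollary 4.3.

For part 2, take the words $g_1\#g_2\#\cdots g_k\#$ with $g_i\in S_5$ and product 1. This language is $\mathsf{NC}^1$-complete (Barrington, 1989) and has at most 241 states. It is letter-aperiodic because any two equal consecutive letters cause rejection.

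For part 3, take $C_2$ and its preimage under the morphism $\{a,b,c\}^*\to\{a,b\}^*$ that fixes $a,b$ and sends $c$ to $ab$. The morphism is onto, so the syntactic monoids are isomorphic. Theorem 4.5 applies to $C_2$. The preimage contains $c^k$ exactly for even $k$, so it is not letter-aperiodic. ∎

Part 2 is consistent with Merrill et al. (2024), whose evaluation does not round the state after each letter.

### 4.3 Depth

**Theorem 4.7.** Fix a proper dynamic format, and leave width and block size unrestricted. For $1\le K<n$, the least depth at which nonnegative SSMs recognize all letter-aperiodic languages of index at most $K$ with at most $n$ states is
$$\Theta(K+\log^*n).$$
The constants depend only on the format, and the lower bound holds over two letters.

*Proof.* For the upper bound, apply Lemma 3.11 to the one-layer simulation of Theorem 4.5, with $T=O(n\log n)$.

The language of words of length at least $K$ has $K+1$ states and index $K$. By Corollary 4.3, it requires depth at least $K/\varphi(1)$.

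Next, let $n_j$ count the reachable joint states of the first $j$ layers over two letters, with $n_0=1$. Layer $j+1$ uses at most $2n_j$ settings, so $n_{j+1}\le n_j\varphi(2n_j)$. Thus $n_k$ is at most a tower of twos of height $O(k)$. Recognizing $C_{\lfloor n/2\rfloor}$ requires $n_k\ge\lfloor n/2\rfloor$, whence $k=\Omega(\log^*n)$. The larger of the two lower bounds gives the claim. ∎

## 5 Conclusion

A shared scale lets the coordinates of a diagonal recurrence communicate. Under the assumptions of this paper, that suffices to place large symmetric groups inside one block, even with four-bit elements and multipliers in $[0,1]$. The divisibility test of Nowak et al. (2026a) remains necessary. It becomes sufficient once one further condition is added: the model must settle on a long run of a single letter.

## References

- D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.* 38, 1989.
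- P. Dömösi and C. L. Nehaniv. *Algebraic Theory of Automata Networks*. SIAM, 2005.
- S. Eilenberg. *Automata, Languages, and Machines*, Vol. B. Academic Press, 1976.
- Z. Ésik and P. Dömösi. Complete classes of automata for the α₀-product. *Theor. Comput. Sci.* 47, 1986.
- R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.
- J. M. Howie. The subsemigroup generated by the idempotents of a full transformation semigroup. *J. London Math. Soc.* 41, 1966.
- K. Krohn and J. Rhodes. Algebraic theory of machines I. *Trans. Amer. Math. Soc.* 116, 1965.
- W. Merrill, J. Petty and A. Sabharwal. The illusion of state in state-space models. ICML, 2024.
- F. Nowak, R. Cotterell and R. Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026a.
- F. Nowak, R. Cotterell and R. Boumasmoud. A compositional theory of causally masked transformers. arXiv:2607.26988, 2026b.
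- J. Petty, W. Merrill and A. Sabharwal. A fine-grained hierarchy and benchmark for state tracking in language models. arXiv:2611.03094, 2026.
- B. D. Rouhani et al. Microscaling data formats for deep learning. arXiv:2310.10537, 2023.
- Y. Sarrof, Y. Veitsman and M. Hahn. The expressive capacity of state space models: a formal language perspective. NeurIPS, 2024.
- M. Shakerinava, B. Khavari, S. Ravanbakhsh and S. Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.
- C. Xu and R. Sankar. The state is not the bottleneck. arXiv:2611.18422, 2026.

## Appendix A: Limitations

The results concern the existence of parameters and make no claim about training. The maps between layers are arbitrary finite functions, and the size of networks implementing them is not bounded here.

The state is rounded once after every letter, with a scale computed from the values being rounded. Stochastic rounding, rounding after each operation, scales computed from earlier states, and parallel scans are different arithmetic models.

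The paper bounds the simple groups dividing $N_B$ from both sides, but does not list them for any particular format.

## Appendix B: Proof of the Register Lemma

A **collapse** $u\to v$ of a finite set sends $u$ to $v$ and fixes everything else. The following observation is standard (cf. Howie, 1966).

**Lemma B.1.** In a set with more than $n$ points, every self-map of an $n$-point subset is the restriction of a product of $O(n)$ collapses.

*Proof.* With a spare point $*$, the collapses $u\to*$, $v\to u$, $*\to v$ exchange $u$ and $v$. Collapse each fiber of the given map to one of its points. Then permute the survivors into place with at most $n$ exchanges. ∎

*Proof of Lemma 3.9.* The block consists of an anchor and several bits.

**Conditional assignment.** We first implement, in two updates, the instruction: *if bit $r$ equals $c$, assign prescribed values to some other bits; in either case, overwrite $r$ with a prescribed constant.*

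In the first update, set the anchor to $A$. Send $r$ to $\pm\tau+\varepsilon(z-h/2)$, with the sign $+$ if $c=1$ and $-$ if $c=0$. Send the values $(0,h)$ of each other bit affinely to
$$(\lambda,\nu)\ \text{ if it is kept},\qquad(\lambda,\mu)\ \text{ if it is to be cleared},\qquad(-\mu,-\lambda)\ \text{ if it is to be set}.$$
All multipliers lie in $[0,1]$, because $\nu-\lambda\le h$. The scale is $s_1$ if $r=c$, and $s_0$ otherwise.

At either scale, a kept bit becomes positive exactly when it was 1. At scale $s_0$, a bit to be cleared becomes positive exactly when it was 1, and a bit to be set becomes negative exactly when it was 0. At scale $s_1$, both of these kinds become zero.

The second update is anchored. It applies $h[z>h/2]$ to the first two kinds of bit, applies $h[z>-h/2]$ to the third, and overwrites $r$. This implements the instruction.

**Preserving the tested bit.** Use a scratch bit $u$. First set $u=1-c$, and add $u:=c$ to the conditional assignments, overwriting $r$ with 0. Now $u$ holds the old value of $r$. Then execute "if $u=1$, set $r:=1$", overwriting $u$ with 0.

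**Part 1.** Use $m$ data bits, the anchor, $u$, and another scratch bit $y$. To collapse a pattern $v$ to a pattern $w$, set $y=1$. For each $i$, clear $y$ if data bit $i$ differs from $v_i$, preserving that bit. Finally, if $y=1$, assign $w$ to the data, and overwrite $y$ with 0.

This takes $O(m)$ updates and leaves the anchor and scratch bits at fixed values. Lemma B.1 completes the proof.

**Part 2.** Increment an $m$-bit number by setting a carry bit $c$ to 1, applying $(x_i,c)\mapsto(x_i\oplus c,\ x_i\wedge c)$ for $i=1,\dots,m$, and clearing $c$. Each stage is a map on four states. By the construction of part 1 on three data bits, with all other bits kept, it takes $O(1)$ updates and $O(1)$ reusable extra bits. ∎

## Appendix C: Proof of the Real-Time Lemma

Padding with identities, assume that $T$ is a power of two. Order the alphabet, and let the input be $x_1x_2\cdots$.

**Turns and segments.** Put $\beta_t=[x_{t-1}<x_t]$, with $\beta_0=\beta_1=0$. Position $t$ is a **turn** if $\beta_t\ne\beta_{t-1}$. Let $j_t$ count the turns up to $t$, so that $\beta_t=j_t\bmod2$.

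**Segment $j$** consists of the positions with $j_t=j$. Odd segments are strictly increasing words, and even segments are nonincreasing words.

Give position $t$ the **label** $(x_t,\min(i,K+1))$, where $t$ is the $i$-th position of its run. With $K+1$ delay layers from Lemma 3.7, the label, $\beta_t$ and the occurrence of a turn are signals.

Within a segment, the occurrences of a letter form an interval that begins at the first or second position of a run. Either the number of distinct labels in this interval equals its length, or both numbers are at least $K$. Define the **reduced segment** by repeating each letter as many times as it has distinct labels, in the order of the segment.

The reduced segment is $\sim_L$-equivalent to the segment. It is determined by the set of labels and the parity of $j$. The same holds for a segment that is still being read.

**The clock.** Suppose that $j_t\bmod P$ is a signal, and that a program $U_1\cdots U_P$ cyclically permutes block states $z_0,\dots,z_{c-1}$. Add a layer that starts at $z_0$, applies $U_i$ at turns with $j_t\equiv i\pmod P$, and applies the identity elsewhere.

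After $kP+i$ turns, with $0\le i<P$, its state is $z_{k\bmod c}U_1\cdots U_i$. Every prefix of the program is injective on the cycle, since the whole program is. Hence $j_t\bmod cP$ is now a signal.

Start from $P=2$. The toggle, padded with identities, doubles $P$ with each layer and needs only blocks of size two. With unrestricted blocks, Lemma 3.9(2) multiplies $P$ by $2^{\Omega(P)}$ once $P$ exceeds a constant. In both cases the periods are powers of two, so $j_t\bmod2T$ becomes a signal. In the second case this takes $O(\log^*T)$ layers.

**The buffer.** Add one layer with a latch for each pair consisting of a residue modulo $2T$ and a label. All latches start cleared. At time $t$, set the latch for the residue of $j_t$ and the current label. If $t$ is a turn, also clear the other latches of that residue.

**Frame $f$** consists of segments $fT,\dots,fT+T-1$. Let $w_f$ be the concatenation of its reduced segments. Throughout frame $f$, the buffer and the clock determine $w_{f-1}$ when $f\ge1$. They also determine the reduction of the part of frame $f$ read so far.

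**Execution.** Place the simulating stack on top. At the turn where $j_t=fT+i-1$, with $f\ge1$ and $1\le i\le T$, give it the input $(w_{f-1},i)$. At all other times, apply identities.

**Acceptance.** Suppose that the input ends in frame $f$. The global state determines the inputs $(w_{f-1},i)$ that the stack has not yet received, and hence the state it would reach after receiving them. That state determines the DFA state after $w_0\cdots w_{f-1}$. Applying the reduced part of frame $f$ gives the DFA state after a word $\sim_L$-equivalent to the input. Membership in $L$ is therefore a predicate of the global state. ∎

## Appendix D: Case Study: Block Floating Point

**Block floating point** with $p$ magnitude bits has $E=\{m\in\mathbb Z:|m|<2^p\}$ and $S=\{1,2,\dots,2^r\}$, where $r\ge1$. The rule $\kappa(m)$ selects the least $s\in S$ with $m<2^ps$, or the largest scale if there is none. This is Example 3.3 with $k=p-1$. In this appendix, multipliers are nonnegative but may exceed 1.

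### D.1 The Capacity of a Block

**Theorem D.1.** Consider nonnegative SSMs in block floating point with $p\ge4$ and block size $B\ge2$. They recognize every letter-aperiodic language with at most $2^{(p-2)B-2}$ states. They fail on some letter-aperiodic language with at most $4|S|\,2^{(p+1)B}$ states.

As $p$ grows, blocks of size two thus reach the whole class, while blocks of size one remain star-free.

*Proof.* **Upper bound.** A block has at most $d=|S|2^{(p+1)B}$ states. Choose a prime $\ell$ with $d<\ell\le2d$. Subgroups of $N_B$ embed in the symmetric group on $d$ points, so $\mathbb Z/\ell\mathbb Z$ does not divide $N_B$. By Theorem 4.4, $C_\ell$ is not recognized.

**Monotone maps.** At scale 1 and for small $\varepsilon$, the values
$$x-\tfrac12-\varepsilon(x-c-\tfrac12)\qquad\text{and}\qquad x+\tfrac12+\varepsilon(x-c-\tfrac12)$$
round to $x-[x>c]$ and $x+[x>c]$, for integers $x,c$ with the results in range. Merging points first and inserting gaps afterwards, a program can apply any nondecreasing self-map of $\{0,\dots,2^p-1\}$ to one coordinate and leave the others unchanged.

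**Moving one grid point.** Put $N=2^{p-2}$ and $X=\{0,\dots,N-1\}^B$. Let $u$ and $u+e_j$ be adjacent points of $X$. We construct the collapse $u\to u+e_j$.

Replace coordinate $j$ by $y=2x_j+f$, where the flag $f$ is initially 1. For each $i\ne j$, test the two conditions $x_i\le u_i$ and $x_i\ge u_i$ in turn. To test them, send coordinate $i$ to
$$2^p+2(x_i-u_i-1)\qquad\text{or}\qquad-2^p+2(x_i-u_i+1),$$
respectively. In the same update, send coordinate $j$ to $2y+\frac34$ and double all other coordinates.

The scale is 1 if the condition holds and 2 otherwise. Every coordinate other than $j$ is even and is stored exactly, so one further update restores it. Coordinate $j$ becomes $4x_j+2f+[\text{condition}]$. A nondecreasing map turns this into $2x_j+(f\wedge[\text{condition}])$.

After all tests, $f=1$ exactly when $x_i=u_i$ for every $i\ne j$. The nondecreasing map
$$2x_j+f\longmapsto x_j+[x_j=u_j\text{ and }f=1]$$
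completes the collapse.

Since $Q$ is odd, negating all biases conjugates a program by $z\mapsto-z$. Combined with exact translations by $N-1$, this also gives the collapses $u\to u-e_j$.

**All maps.** Let $D$ consist of the points of $X$ with $x_1$ even and $x_2\ge1$. Its complement is connected in the grid and is adjacent to every point of $D$. Composing collapses along a path through the complement therefore sends any chosen point of $D$ to any other and fixes the rest of $D$.

As $N\ge4$, we have $|D|\ge\frac38N^B>N^B/4$. By Lemma B.1, one block simulates every DFA with at most $N^B/4$ states with finite slowdown. Apply Lemma 3.11. ∎

### D.2 Two Layers

**Theorem D.2.** Every letter-aperiodic language is recognized by a two-layer nonnegative SSM in block floating point, with $p$, $r$ and $B$ depending on the language.

*Proof.* Let the DFA states be $1,\dots,n$ and let the index be $K$. Put $\ell=n+1$, $J=K+\ell$ and $N=2^{2\ell}$. The first layer stores a window of $W$ letters, where $W$ is a constant determined below. The second stores a shift register of $2\ell$ bits. Take $r\ge2N$ and $p\ge2\max(N,W)+2$.

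**The window.** For each letter $\sigma$, use a separate block with one active coordinate, initially zero, updated by $z\mapsto Q(z/4+4^W[x_t=\sigma])$. The scale stays 1, and the state is within $2/3$ of
$$\sum_{i\ge0}4^{W-i}[x_{t-i}=\sigma].$$
Two such sums that first differ at a lag $i<W$ differ by at least $\frac23\cdot4^{W-i}\ge\frac83$. The layer therefore determines the last $W$ letters, or the whole input if it is shorter.

**Valley maps.** The second layer is one block with two banks of $N$ coordinates. A bank represents $e\in\{1,\dots,N\}$ if its coordinate $j$ equals $4^j[e\le j]$.

Let $F$ be a self-map of $\{1,\dots,N\}$ that is nonincreasing up to some $e_0$ and nondecreasing from $e_0$ on. One update can read $e$ from one bank and write $F(e)$ into the other. Put $c_i=2^{p-1}4^i$, so that $\kappa(c_i)=4^i$. In the bank being read, send the values $(0,4^j)$ of coordinate $j$ to
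$$(0,c_{F(j)})\quad\text{for }j<e_0,\qquad\quad(-c_{F(j+1)},0)\quad\text{for }e_0\le j<N,$$
and set coordinate $N$ to $c_{F(e_0)}$. Set coordinate $j$ of the other bank to $4^j$.

The largest magnitude is $c_{F(e)}$, so the scale is $4^{F(e)}$. At this scale, $4^j$ is stored exactly if $j\ge F(e)$ and rounds to zero otherwise, as required.

**The shift register.** Order binary words of equal length as for itineraries of a unimodal map:

- $0u<1v$ always;
- $1u<1v$ exactly when $u<v$;
- $0u<0v$ exactly when $u>v$.

A comparison is settled at the first difference, so appending bits preserves it. Identify $\{0,1\}^{2\ell}$ with $\{1,\dots,N\}$ in this order. For every Boolean function $f$, the map $cu\mapsto u\,f(cu)$, with $c$ a single bit, decreases on the first half and increases on the second. One update can thus shift the register and append any function of its contents and the window.

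**The schedule.** Put $\beta_t=1$ if $x_{t-1}<x_t$, or if $t$ is position $2,4,\dots,2J$ of its run. Otherwise put $\beta_t=0$, including at $t=0$. A turn is again a change of $\beta$. At each turn, shift the register into bank $\beta_t$. At other times, apply the identity.

Positions $3,\dots,2J+1$ of a run are turns. Call later positions of the run **deep**. An interval without turns or deep positions is monotone and contains each letter at most twice. It therefore has length at most $2|\Sigma|$.

*Claim.* Let $t_0$ be a turn followed by at most $2\ell$ turns up to the present time $t$. For a suitable constant $W$, the DFA state at $t_0$, the number of those turns, and the window determine the DFA state at each of those turns and at $t$.

To prove the claim, scan backwards from $t$, counting turns, until reaching $t_0$ or a deep position. The scan covers at most $(2\ell+1)(2|\Sigma|+1)$ positions. A window that is $2J+3$ letters longer shows their letters and identifies the turns and deep positions among them. If the scan reaches $t_0$, the claim follows.

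Otherwise it reaches a deep position $t_1>t_0$. The run containing $t_1$ has $2J-1>2\ell$ turns at positions $3,\dots,2J+1$. Hence $t_0$ lies in that run, at position at least $2J+1-2\ell\ge K$. The DFA state is constant from $t_0$ to $t_1$, and the claim follows again.

**The stored bits.** Encode DFA state $q$ as $1^q0^{\ell-q}$. Append one bit per turn, so that each successive codeword records the DFA state at the turn where that codeword began. Initialize the register with two codewords for the initial state, regarded as written at time 0. The backward scan then also stops at the start of the input.

The factor $01$ occurs exactly at codeword boundaries. The register therefore determines the last complete codeword and the number of turns since it began, which is at most $2\ell$. By the claim, the register and the window determine the next bit to append. They also determine the current DFA state, and hence acceptance. ∎
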